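# Private Synthetic Data that Competes with Every Small Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic data generator stored in $k$ bits can be no more accurate than the best $k$-bit description of the data. We show that a private streaming algorithm can come within a factor of about two of this limit, plus a privacy term, on every dataset.

Let $\Omega$ be a finite metric space of diameter 1, and let $\mathcal G$ be any data-independent family of at most $2^k$ distributions on it. Our algorithm makes one pass over $n$ records, retains $\tilde O(k)$ bits, and releases an $\varepsilon$-differentially private generator. With high probability, its 1-Wasserstein error is at most
$$(2+\eta)\,\mathrm{opt}+\tilde O\!\left(\frac{\Gamma_k}{\varepsilon n}\right).$$
Here $\mathrm{opt}$ is the error of the best member of $\mathcal G$, and $\Gamma_k\le k+1$ is a packing parameter of $\Omega$. The notation $\tilde O$ hides factors polynomial in $\log(k|\Omega|n)$ and $1/\eta$. From the same release, an analyst can select a model from any subfamily of $\mathcal G$ with factor $3+\eta$ in place of $2+\eta$.

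The constants 2 and 3 are optimal over general metric spaces. On some spaces, improving either requires $|\Omega|^{\Omega(1)}$ bits, even without privacy. For worst-case families, the privacy term is optimal on every space up to the hidden factors. Our memory bound concerns the state retained during the pass. The release step enumerates $\mathcal G$ and is not computationally efficient.

## 1. Introduction

A private synthetic data generator lets a curator read a sensitive stream once and then support analyses that were not planned in advance. If the curator cannot store the stream, the generator loses accuracy to both privacy and compression.

Holland, Camtepe, Thapa and Xue [1] studied this trade-off. Their algorithm, PrivHP, uses private sketches to grow a pruned partition of the domain. With $M$ words of memory on $[0,1]^d$, $d\ge2$, their stated Wasserstein error is
$$O\!\left(\frac{M^{1-1/d}}{\varepsilon n}+\frac{\|\mathrm{tail}\|_1}{M^{1/d}\,n}\right),\tag{1}$$
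where $\|\mathrm{tail}\|_1$ counts the records outside the heaviest cells.

This bound rewards one kind of structure, namely concentration in a few cells. A dataset may have no heavy cell and still be close to a mixture model or to the output of a small neural network. An accurate small generator then exists, yet (1) promises only $M^{-1/d}$. We ask whether a private streaming algorithm can be accurate whenever *some* small generator is.

### 1.1 Problem and Solution

Let $(\Omega,\rho)$ be a metric space with $U\ge2$ points and diameter 1. A stream $\mathcal X=(X_1,\dots,X_n)$ of known length has empirical measure $\mu=\frac1n\sum_t\delta_{X_t}$. We identify a generator with the distribution it samples from. For a nonempty family $\mathcal G$ of generators, define
$$\mathrm{opt}(\mathcal G)=\min_{G\in\mathcal G}W_1(\mu,G).$$
Any fixed rule for decoding $k$-bit strings into generators gives a family of size at most $2^k$. No method using that rule has error below $\mathrm{opt}(\mathcal G)$, even with the whole dataset in memory and no privacy constraint.

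The direct approach is to estimate every distance $W_1(\mu,G)$ from a sketch of a hierarchical decomposition. This can lose a factor $\log U$, the distortion of the hierarchy. Our algorithm, PrivFit, pays for that distortion in memory and in the privacy term instead. It has three steps.

1. During the pass, it maintains a linear sketch of the data.
2. After the pass, it selects a rough approximation $G_0\in\mathcal G$ and subtracts it from the sketch. The remainder answers any fixed Lipschitz query with error a small fraction of $W_1(\mu,G_0)$.
3. It improves a generator $Q$ by repeatedly querying the optimal transport potentials between $Q$ and the members of $\mathcal G$.

### 1.2 Main Result

Write $\mathrm{sep}(P)$ for the smallest distance between distinct points of $P$, and let
$$\Gamma_k=\max\{|P|\cdot\mathrm{sep}(P):P\subseteq\Omega,\ 2\le|P|\le k+1\}.$$
Then $2\le\Gamma_k\le k+1$. Throughout, $\tilde O$ hides factors polynomial in $\log(kUn/\beta)$ and $1/\eta$.

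**Theorem 1.** *Let $k\ge1$ be an integer and $\varepsilon,\eta,\beta\in(0,1]$. PrivFit reads the stream once and retains $\tilde O(k)$ bits. It is then given a family $\mathcal G$ of at most $2^k$ generators, chosen independently of the stream and of its coins. It releases an $\varepsilon$-differentially private generator $Q$, described by $\tilde O(k)$ bits. With probability at least $1-\beta$, both of the following hold.*

1. $W_1(\mu,Q)\le(2+\eta)\,\mathrm{opt}(\mathcal G)+\tilde O(\Gamma_k/(\varepsilon n))$.
2. *For every nonempty $\mathcal H\subseteq\mathcal G$, any member $H$ of $\mathcal H$ nearest to $Q$ satisfies*
$$W_1(\mu,H)\le(3+\eta)\,\mathrm{opt}(\mathcal H)+\tilde O(\Gamma_k/(\varepsilon n)).$$

The memory does not depend on $\varepsilon$. In part 2, an analyst may choose the model class $\mathcal H$ after seeing the release, at no further privacy cost. Both constants are thresholds between polylogarithmic and polynomial memory.

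**Theorem 2.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $U$. There are a $U$-point metric space of diameter 1, a length $n\le U^2$, and a family $\mathcal G$ of two generators for which no one-pass algorithm with at most $U^c$ bits, private or not, does either of the following with probability $2/3$ on every stream:*

1. *output a generator with error at most $(2-\eta)\,\mathrm{opt}(\mathcal G)+U^c/n$;*
2. *output a member of $\mathcal G$ with error at most $(3-\eta)\,\mathrm{opt}(\mathcal G)+U^c/n$.*

Proposition 1 shows that the privacy term and the linear dependence of memory on $k$ are also necessary.

**Scope.** Memory means all bits retained between records, including random seeds. The metric and the tables derived from it are public and read-only. We do not bound running time or temporary workspace. In particular, the release step enumerates $\mathcal G$ and solves convex programs of size $\mathrm{poly}(U)$ in exact arithmetic. The powers of the logarithms are large and have not been optimized.

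### 1.3 Organization of the Paper

Section 2 reviews earlier work, and Section 3 sets up the tools. Section 4 describes PrivFit. Section 5 proves its privacy and states its utility guarantee and consequences. Section 6 proves that guarantee, and Section 7 proves Theorem 2. Supporting proofs are in the appendices.

## 2. Related Work

| Method | Domain | Error | Memory | Private |
|---|---|---|---|---|
| PMM [2] | $[0,1]^d$, $d\ge2$ | $O((\varepsilon n)^{-1/d})$ | $O(\varepsilon n)$ words | yes |
| PrivHP [1] | $[0,1]^d$, $d\ge2$ | bound (1) | $M$ words | yes |
| [9] with a tree embedding | any finite metric | $O(\log U)\,\mathrm{opt}+1/n$ | $\tilde O(k)$ measurements | no |
| PrivFit | any finite metric | $(2+\eta)\,\mathrm{opt}+\tilde O(\Gamma_k/(\varepsilon n))$ | $\tilde O(k)$ bits | yes |

*Table 1. Wasserstein error and memory. The last two rows compete with an arbitrary family of $2^k$ generators. The first two methods are computationally efficient.*

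### 2.1 Private Synthetic Data and Streams

Boedihardjo, Strohmer and Vershynin [3] and He, Vershynin and Zhu [2] established worst-case Wasserstein rates without memory constraints. Recent mechanisms adapt to the intrinsic geometry of the data [4, 5]. On streams, private Euclidean clustering algorithms [6, 7] compete with the best small set of centers. These guarantees do not compare against a general family of distributions.

### 2.2 Recovery from Sketches

Indyk and Price [8] gave constant-factor recovery of sparse measures under the planar earth mover's distance. Backurs et al. [9, Lemma 3.1] recover an approximate nearest member of a general set from a linear sketch. This is the closest non-private result we know. Its approximation factor is that of the underlying distance sketch, which is $O(\log U)$ for tree embeddings. Theorem 1 replaces this factor by the optimal constant and adds privacy.

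### 2.3 Hypothesis Selection

For total variation distance and independent samples, Yatracos [10] obtained factor 3. Bousquet, Kane and Moran [11] obtained factor 2 with outputs outside the family; see also [12]. We take from [11] the goal of finding a distribution that is nearly as close to every candidate as the data are. Private [13] and memory-bounded [14] versions are known in that sampling model. Our stream is arbitrary, and our additive error decays like $1/n$ although the memory grows only polylogarithmically with $n$.

### 2.4 Sources of the Techniques

Our sketch is a variant of precision sampling [15]. Its privacy analysis combines the exponential mechanism [16] with an argument modeled on amplification by sampling [17]. The refinement step is a form of private multiplicative weights [18]. Using a crude embedding to drive an accurate computation is familiar from flow algorithms [19] and dynamic coresets [20]. The lower bound uses Fourier analysis, as does [21], and a telescoping entropy argument like the one in correlation rounding [22].

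## 3. Preliminaries

### 3.1 Privacy

Streams are neighbors if they differ at one position. An algorithm is $\varepsilon$-differentially private if passing to a neighbor changes the probability of any set of outputs by a factor at most $e^\varepsilon$. As in [1], there is one release, at the end of the stream. Our internal state must remain secret.

We use three standard facts [23]. Adding Laplace noise of scale $s/\varepsilon$ to a vector of $\ell_1$-sensitivity $s$ is $\varepsilon$-private. Privacy parameters add under adaptive composition. Post-processing preserves privacy.

### 3.2 Utility

For a signed measure $z$ of total mass zero, let $\|z\|_W=\max\langle f,z\rangle$ over 1-Lipschitz functions $f$. By Kantorovich duality, this is the least cost of transporting the positive part of $z$ to its negative part. We have $W_1(P,Q)=\|P-Q\|_W$. We use the following known embedding [24, 25].

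**Lemma 1.** *There are $m\le2U^3$, $1\le D=O(\log U)$ and a matrix $A\in\mathbb R^{m\times\Omega}$ such that*
$$\|z\|_W\le\|Az\|_1\le D\|z\|_W$$
*for all $z$ of mass zero. For every 1-Lipschitz $f$ there is $\phi_f\in[-1,1]^m$ with $\langle f,z\rangle=\langle\phi_f,Az\rangle$ for all such $z$.*

*Proof.* By [25], there is a distribution over weighted trees containing $\Omega$ whose distances always dominate $\rho$ and are at most $D\rho$ in expectation. By Carathéodory's theorem, $U^2$ trees suffice. Each may be taken to have at most $2U$ edges.

Give $A$ one row for each edge of each tree. The row computes the mass below the edge, multiplied by the edge length and the probability of the tree. Then $\|Az\|_1$ is the expected transport cost in the random tree, which gives both inequalities.

The functional $Az\mapsto\langle f,z\rangle$ has norm at most 1 on a subspace of $\ell_1^m$. Extending it by Hahn–Banach gives $\phi_f$. ∎

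### 3.3 Sketching

Fix an accuracy $\alpha\in(0,1)$. Let $K$ be the least positive integer with $2^K\ge24K^2m/\alpha^2$. Set $L=6K^2/\alpha$ and $\ell=1+\lceil\log_2m\rceil$. Choose distinct vectors $\sigma_1,\dots,\sigma_m\in\{\pm1\}^\ell$, all with first coordinate 1.

Draw pairwise independent weights $w_1,\dots,w_m$ with
$$\Pr[w_j=2^i]=2^{-i-1}\quad(0\le i<K),\qquad\Pr[w_j=0]=2^{-K}.$$
An affine hash over a binary field supplies these weights from a seed of $O(K+\log m)$ bits. One *sketch* is the random linear map
$$Sv=\sum_{j=1}^m w_jv_j\sigma_j\in\mathbb R^\ell.$$
Since $\mathbb Ew_j=K/2$,
$$\mathbb E\|Sv\|_\infty\le K\|v\|_1/2.\tag{2}$$

**Lemma 2.** *Let $R>0$, and let $\Lambda$ be either $\|\cdot\|_1$ or $\langle\phi,\cdot\rangle$ with $\phi\in[-1,1]^m$. There is a function $F_{\Lambda,R}:\mathbb R^\ell\to[-2L,2L]$, which is $(4/R)$-Lipschitz in the maximum norm, such that*
$$\big|\mathbb EF_{\Lambda,R}(Sv)-\Lambda(v)/R\big|\le\alpha\qquad\text{whenever }\|v\|_1\le R.$$

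The proof is in Appendix A.

### 3.4 Private Selection from Sketches

Suppose we hold $S_1u,\dots,S_Bu$ for a sensitive vector $u$ and independent secret sketches. A *test* consists of a function $\Lambda$ as in Lemma 2, a center $c\in\mathbb R^m$ and a radius $R$. Its *value* is
$$\frac1B\sum_{b=1}^BF_{\Lambda,R}(S_bu-S_bc).$$

The procedure $\mathtt{Select}$ takes at most $N$ tests and at most $N$ options, specified independently of these sketches. Each option has a score that is a 1-Lipschitz function of the test values in the maximum norm. It returns an option with probability proportional to $\exp(B\cdot\mathrm{score}/(8L))$.

**Lemma 3.**

1. *Suppose all radii are at least $R_0$ and $\|u-u'\|_1\le\Delta$. Averaged over the sketches, the probabilities of any option under $u$ and $u'$ differ by a factor at most $\exp(B\Delta/R_0)$.*
2. *Suppose $B\ge8(L/\alpha)^2\ln(3N/\beta')$. With probability at least $1-\beta'$, the selected score is within $\alpha$ of the largest, and every test with $\|u-c\|_1\le R$ has value within $2\alpha$ of $\Lambda(u-c)/R$.*

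The proof is in Appendix B. Part 1 holds even when the tests are inaccurate, which is what gives pure differential privacy.

## 4. Private Model Fitting in Bounded Memory

### 4.1 Initialization

Order $\Omega$ as $\omega_1,\omega_2,\dots$ so that each point is farthest from the set of its predecessors. Let $J=\lfloor\log_2k\rfloor$. For $0\le i\le J$, let $\Omega_i$ consist of the first $\min(2^i,U)$ points.

If $U>2^i$, the covering radius of $\Omega_i$ equals the separation of the first $2^i+1$ points. Hence, in all cases,
$$\rho(x,\Omega_i)\le\Gamma_k/2^i\qquad\text{for all }x\in\Omega.\tag{3}$$

Let $\mathrm{par}_i(\omega)$ be a nearest point of $\Omega_{i-1}$ to $\omega\in\Omega_i$. Let $\pi_J(x)$ be a nearest point of $\Omega_J$ to $x$, and set $\pi_{i-1}(x)=\mathrm{par}_i(\pi_i(x))$.

We use the parameters
$$I=\lceil\log_2(16Dn)\rceil,\qquad\alpha=\frac{\eta}{300(D+I)},\qquad T=\left\lfloor\frac{2\ln(2m)}{\alpha^2}\right\rfloor+1,$$
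$$N=(I+1)2^k,\qquad B=\left\lceil8(L/\alpha)^2\ln\frac{6N(T+1)}\beta\right\rceil,\qquad\Delta=\frac{4D\Gamma_k}{kn},$$
$$\zeta=\frac1n+\frac{8DJ^2\Gamma_k\ln(4k/\beta)}{\varepsilon n},\qquad R_0=\max\left\{\frac\zeta\alpha,\ \frac{2(T+1)B\Delta}\varepsilon\right\}.$$
Since $B=\tilde O(k)$, we have $R_0=\tilde O(\Gamma_k/(\varepsilon n))$. Write $R_i=2^iR_0$.

Create a zero counter $C_{i,\omega}$ for each $1\le i\le J$ and $\omega\in\Omega_i$. Draw $T+1$ independent groups of $B$ independent sketches. Each call to $\mathtt{Select}$ uses its own group.

### 4.2 Parsing the Data

Let $a(x)$ be $A(\delta_x-\delta_{\pi_J(x)})$, with each coordinate rounded toward zero to a multiple of $1/(mn)$. On reading $x$, increment every $C_{i,\pi_i(x)}$, and add $Sa(x)$ to the stored value of every sketch $S$.

The counters determine the coarse measure
$$\nu=\frac1n\sum_t\delta_{\pi_J(X_t)}=\delta_{\omega_1}+\frac1n\sum_{i=1}^J\sum_{\omega\in\Omega_i}C_{i,\omega}\big(\delta_\omega-\delta_{\mathrm{par}_i(\omega)}\big).$$
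After the pass, add independent Laplace noise of scale $4J/\varepsilon$ to each counter, as in the hierarchical mechanisms of [1, 2]. The same formula then gives a signed measure $\tilde\nu$ of mass 1. Define
$$u=A\tilde\nu+\frac1n\sum_ta(X_t).$$
By linearity, $Su$ can be computed for every stored sketch.

### 4.3 Choosing an Initial Generator

For $G\in\mathcal G$ and $0\le j\le I$, let $e(G,j)$ be the value of the test with function $\|\cdot\|_1$, center $AG$ and radius $R_j$. Call $\mathtt{Select}$ on the pairs $(G,i)$, $0\le i\le I$, with
$$\mathrm{score}(G,i)=-\max\Big\{\tfrac18,\ \max_{i<j\le I}e(G,j)\Big\}-\frac{i}{8I}.$$
For $i=I$ the inner maximum is omitted. Denote the result by $(G_0,i_0)$, and set $R=2R_{i_0}$.

### 4.4 Refining the Generator

For a distribution $p$ on the $2m$ signed standard basis vectors of $\mathbb R^m$, write $\bar p$ for its mean. Let $\mathcal P$ be the set of $p$ for which
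$$R\bar p=A(Q_p-G_0)$$
for some probability measure $Q_p$. By Lemma 1, $Q_p$ is unique. The set $\mathcal P$ is convex and compact. It contains the uniform distribution $p_1$, for which $Q_{p_1}=G_0$.

We also allow an optional family $\mathcal F$ of at most $2^k$ 1-Lipschitz queries, again independent of the stream and the coins. For $t=1,\dots,T$, do the following.

1. Set $Q_t=Q_{p_t}$. For each $G\in\mathcal G$, choose by a fixed rule a 1-Lipschitz $f_{t,G}$ with $\langle f_{t,G},Q_t-G\rangle=W_1(Q_t,G)$. The *critics* of this round are these functions and $\pm f$ for $f\in\mathcal F$.
2. Give each critic $f$ the score $\langle\phi_f,\bar p_t\rangle$ minus the value of the test with function $\langle\phi_f,\cdot\rangle$, center $AG_0$ and radius $R$. Add an option $\mathtt{stop}$ with score $5\alpha$. Call $\mathtt{Select}$.
3. If it returns $\mathtt{stop}$, output $Q_t$. If it returns $f$, set
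$$p'(v)\propto p_t(v)e^{-\alpha\langle\phi_f,v\rangle},\qquad p_{t+1}=\arg\min_{p\in\mathcal P}\mathrm{KL}(p\,\|\,p').$$

If no round stops, output $G_0$. Every call has at most $N$ tests and options, because $I\ge4$.

## 5. Private Synthetic Data

### 5.1 Privacy

**Theorem 3.** *PrivFit is $\varepsilon$-differentially private.*

*Proof.* The counters have $\ell_1$-sensitivity at most $2J$, so $\tilde\nu$ is $(\varepsilon/2)$-private. Fix its value.

By (3) and Lemma 1, $\|a(x)\|_1\le D\Gamma_k/2^J\le2D\Gamma_k/k$. Replacing a record therefore moves $u$ by at most $\Delta$ in $\ell_1$.

Each call to $\mathtt{Select}$ uses sketches independent of all earlier outputs, and radii at least $R_0$. By Lemma 3, the calls together cost at most $(T+1)B\Delta/R_0\le\varepsilon/2$. The generator is a function of their outputs. ∎

### 5.2 Utility and Performance

There are fewer than $2k$ coarse counters and $(T+1)B=\tilde O(k)$ sketches. Each sketch holds a short seed and $\ell$ numbers. In units of $1/(mn)$, these are integers of magnitude at most $2^KDmn^2$. The state therefore has $\tilde O(k)$ bits. So does the list of selected options, which determines $Q$.

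**Theorem 4.** *With probability at least $1-\beta$, the output satisfies*
$$W_1(Q,G)\le W_1(\mu,G)+\eta\,\mathrm{opt}(\mathcal G)+R_0\qquad\text{for all }G\in\mathcal G,\tag{4}$$
$$|\langle f,Q-\mu\rangle|\le\eta\,\mathrm{opt}(\mathcal G)+R_0\qquad\text{for all }f\in\mathcal F.\tag{5}$$

*Proof of Theorem 1.* Run PrivFit with $\eta/2$. For part 1, apply (4) to the best $G$ and use the triangle inequality.

For part 2, let $H^*$ be the best member of $\mathcal H$. Since $W_1(Q,H)\le W_1(Q,H^*)$,
$$W_1(\mu,H)\le W_1(\mu,H^*)+2W_1(Q,H^*)\le3\,\mathrm{opt}(\mathcal H)+\eta\,\mathrm{opt}(\mathcal G)+2R_0.$$
Finally, $\mathrm{opt}(\mathcal G)\le\mathrm{opt}(\mathcal H)$. ∎

**Corollary 1.** *Theorem 1 holds on $[0,1]^d$ with the $\ell_\infty$ metric, with privacy term $\tilde O(k^{1-1/d}/(\varepsilon n))$. The hidden factors are polynomial in $d$, $\log(kn/\beta)$ and $1/\eta$.*

*Proof.* Round the records and generators to the grid of spacing $1/n$. This changes each Wasserstein distance by at most $1/n$, and $\log U=d\log(n+1)$. A set of $j$ points with separation $s$ has $j\le(2/s)^d$, so $\Gamma_k\le2(k+1)^{1-1/d}$. ∎

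**Comparison with PrivHP.** Fix $d$. Rounding the leaf masses of a PrivHP tree gives a description of $\tilde O(M)$ bits at Wasserstein cost $O(1/n)$. Take $\mathcal G$ to contain all such trees. On every input, PrivFit then has, with high probability, at most $2+\eta$ times the error of the best tree PrivHP could output, plus $\tilde O(M^{1-1/d}/(\varepsilon n))$.

The improvement can be polynomial. Fix $d\ge3$ and $\varepsilon$. Draw the records independently from an unknown member of a family of $2^{\mathrm{polylog}\,n}$ uniformly bounded densities. Then $\mathbb E\,\mathrm{opt}=O(n^{-1/d})$ [26], so PrivFit has expected error $O(n^{-1/d})$ with polylogarithmic memory. At that memory, (1) is only inverse polylogarithmic, as is the error of any generator with polylogarithmically many atoms.

**Clustering.** Let $\mathcal G$ contain the distributions with at most $j$ atoms whose masses are multiples of $1/n$. Let $\mathcal F=\{\rho(\cdot,C):C\subseteq\Omega,\ 1\le|C|\le j\}$. Then $k=O(j\log(Un))$ suffices, and $\mathrm{opt}$ is at most the optimal average $j$-median cost. By (5), $Q$ preserves every average $j$-median cost up to a factor $1\pm\eta$ and an additive $\tilde O(j/(\varepsilon n))$. This uses $\tilde O(j)$ bits on any finite metric space.

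The remaining lower bounds are standard packing arguments, proved in Appendix D.

**Proposition 1.**

1. *For every $\Omega$ and $n\ge(k+1)/\varepsilon$, there is a family of at most $2^k$ generators such that every $\varepsilon$-private algorithm has expected error at least a universal constant times $\Gamma_k/(\varepsilon n)$ on some stream with $\mathrm{opt}=0$.*
2. *On the uniform metric with $k+1$ points and $n\ge k$, there is such a family for which achieving error below $1/(4k)$ with probability $2/3$, on all streams with $\mathrm{opt}=0$, requires $k/2-O(1)$ bits.*

## 6. Proof of Theorem 4

With probability at least $1-\beta/2$, every Laplace variable has magnitude at most $(4J/\varepsilon)\ln(4k/\beta)$. With probability at least $1-\beta/2$, Lemma 3(2) holds in every call. Assume both events, and write $\mathrm{opt}=\mathrm{opt}(\mathcal G)$.

**Lemma 4.** $\|u-A\mu\|_1\le\zeta\le\alpha R_0$.

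*Proof.* Level $i$ has at most $2^i$ counters. By (3), each multiplies a signed measure of norm at most $\Gamma_k/2^{i-1}$. Hence
$$\|\tilde\nu-\nu\|_W\le\frac{2J\Gamma_k}{n}\cdot\frac{4J}\varepsilon\ln\frac{4k}\beta.$$
Applying $A$ costs a factor $D$. Rounding the vectors $a(X_t)$ adds at most $1/n$. ∎

**Lemma 5.** *Both $\|u-AG_0\|_1$ and $\|A(\mu-G_0)\|_1$ are at most $R$, and $R\le32D\,\mathrm{opt}+2R_0$.*

*Proof.* Put $d(G)=\|u-AG\|_1$. For every $G$ we have $d(G)\le D+\zeta\le R_I/8$, using $R_0\ge1/n$.

Let $G^*$ attain $\mathrm{opt}$, so that $d(G^*)\le D\,\mathrm{opt}+\zeta$. Let $i^*\ge0$ be least with $R_{i^*}\ge8d(G^*)$. For $j>i^*$ we have $e(G^*,j)\le1/16+2\alpha\le1/8$. Therefore
$$\mathrm{score}(G_0,i_0)\ge-\frac18-\frac{i^*}{8I}-\alpha.$$
Since $\alpha<1/(8I)$, this forces $i_0\le i^*$. It also gives $e(G_0,j)\le1/4+\alpha$ for all $j>i_0$.

If $j>i_0$ and $d(G_0)\le R_j$, the test at radius $R_j$ is accurate. Hence $d(G_0)\le(1/4+3\alpha)R_j\le R_{j-1}$. Downward induction from $j=I$ gives $d(G_0)\le R_{i_0}$. Together with Lemma 4, this proves the first two bounds. Finally,
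$$R\le2R_{i^*}\le\max\{2R_0,\,32d(G^*)\}\le32D\,\mathrm{opt}+2R_0.\qquad∎$$

**Lemma 6.** *Some round $t\le T$ stops. In that round, every critic satisfies $\langle f,Q_t-\mu\rangle\le9\alpha R$.*

*Proof.* Every vector in the $\ell_1$ unit ball is the mean of a distribution on signed basis vectors. By Lemma 5, some $p^*\in\mathcal P$ therefore has $Q_{p^*}=\mu$. Define
$$\mathrm{gap}_t(f)=\langle f,Q_t-\mu\rangle/R=\langle\phi_f,\bar p_t-\bar p^*\rangle.$$
By Lemmas 3, 4 and 5, each critic's score is within $3\alpha$ of its gap.

If $\mathtt{stop}$ is selected, all scores are at most $6\alpha$, so all gaps are at most $9\alpha$.

If a critic $f$ is selected, its score is at least $4\alpha$, so its gap is at least $\alpha$. By the Pythagorean inequality for relative entropy [27], projecting onto the convex set $\mathcal P$ does not increase the divergence from $p^*\in\mathcal P$. Together with Hoeffding's lemma, this gives
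$$\begin{aligned}\mathrm{KL}(p^*\|p_{t+1})-\mathrm{KL}(p^*\|p_t)&\le\alpha\langle\phi_f,\bar p^*\rangle+\ln\mathbb E_{v\sim p_t}e^{-\alpha\langle\phi_f,v\rangle}\\&\le-\alpha\,\mathrm{gap}_t(f)+\alpha^2/2\ \le\ -\alpha^2/2.\end{aligned}$$
The divergence starts at no more than $\ln(2m)$ and is nonnegative. Thus fewer than $T$ rounds select a critic. ∎

By Lemma 5 and the choice of $\alpha$,
$$9\alpha R\le288\alpha D\,\mathrm{opt}+18\alpha R_0\le\eta\,\mathrm{opt}+R_0.$$
Applying Lemma 6 to $\pm f$ proves (5). For (4), write
$$W_1(Q_t,G)=\langle f_{t,G},\mu-G\rangle+\langle f_{t,G},Q_t-\mu\rangle\le W_1(\mu,G)+9\alpha R.\qquad∎$$

## 7. Proof of Theorem 2

We construct two distributions over streams that a small memory cannot distinguish. In suitable units, each stream is within distance about 1 of one of two generators, while streams from different distributions are about 4 apart.

Notation introduced in this section and Appendix C is local to them. Fix $h=\lceil8/\eta\rceil$, and let $\lambda\to\infty$ through tenth powers. Set
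$$s=\lambda^{1/10},\qquad r_0=\lambda^{9/10},\qquad\kappa=\lambda^{-2},\qquad H=\lambda^2.$$
Implicit constants may depend on $h$.

### 7.1 The Metric

Take an $O(\log\lambda)$-th power of a constant-degree expander on $N$ vertices [28]. This gives a regular multigraph of degree $\lambda^{O(1)}$, independent of $N$, whose random directed edge $(a,b)$ satisfies
$$\big|\mathbb E_{\rm edge}\,p(a)q(b)-\mathbb Ep\,\mathbb Eq\big|\le\kappa\sqrt{\mathbb E|p|^2\,\mathbb E|q|^2}\tag{6}$$
for all complex functions $p,q$.

Form layers $1,\dots,h$, each a copy of its vertex set, and join consecutive layers by its edges. Join a vertex $\bot$ to all of layer 1 and a vertex $\top$ to all of layer $h$. We use the shortest-path metric, which has diameter $h+1$, and rescale at the end.

Call two vertices *linked* if a path of at most $h$ edges, possibly empty, joins them and avoids $\bot$ and $\top$. Choose $N$ to be a sufficiently large fixed even power of $\lambda$. Then each vertex is linked to at most $N/\lambda^3$ vertices. The space has $U=hN+2=\lambda^{\Theta(1)}$ points.

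### 7.2 The Streams

Let $V$ contain all vertices except $\bot$. Extend each vector in $\mathbb Z^V$ to a signed measure of mass zero by assigning the balancing mass to $\bot$.

Let $x$ be the sum of the following independent *pieces*:

- for each $1\le t<h$, $\lambda$ pieces $\delta_b-\delta_a$, where $(a,b)$ is a random edge from layer $t$ to layer $t+1$;
- $\lambda$ pieces $\delta_b$, with $b$ uniform in layer 1;
- $\lambda$ pieces $-\delta_a$, with $a$ uniform in layer $h$.

Each layer receives $\lambda$ positive and $\lambda$ negative units.

Independently, draw $r$ uniformly from $\{r_0,\dots,2r_0-1\}$. Let $z$ be a sum of $r$ independent terms $\pm\delta_v$, each with a uniform sign and with $v$ uniform over the layers. Draw an independent uniform mask $y\in\{0,\dots,H-1\}^V$.

The stream of type $\pm$ has two halves. For each $v\in V$, the first half contains $(y\pm x+z)_v\bmod H$ copies of $v$, and the second contains $H-y_v$ copies. Each half is padded with $\bot$ to length $H|V|$. Thus $n=2H|V|\le U^2$.

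With probability $1-O(1/\lambda)$, no coordinate wraps modulo $H$. In that case
$$n\mu=\xi\pm x+z,\qquad\text{where }\xi=H\sum_{v\in V}\delta_v+H|V|\delta_\bot.$$
The two generators are
$$G_\pm=\big(\xi\pm\lambda(\delta_\bot-\delta_\top)\big)/n.$$
Transport each edge piece along its edge, and each remaining piece to or from the adjacent vertex $\bot$ or $\top$. Since $\|z\|_W\le2hr_0$, a stream of type $\pm$ with no wrap satisfies
$$nW_1(\mu,G_\pm)\le(h+1)\lambda+o(\lambda).\tag{7}$$

**Lemma 7.** *For every map $\Pi:\mathbb Z_H^V\to\{0,1\}^s$, the laws of $(y,\Pi(y+x+z))$ and $(y,\Pi(y-x+z))$ have total variation distance $O(\lambda^{-1/5})$.*

The proof is in Appendix C.

Call $x$ *spread* if no two different pieces contain linked vertices. Each vertex of a piece is uniform in its layer. A union bound over pairs therefore shows that $x$ is spread with probability $1-O(1/\lambda)$.

**Lemma 8.** *Let $x'$ be an independent copy of $x$. The probability that both are spread and $\|x+x'\|_W<4h\lambda-2(h+1)\sqrt\lambda$ is at most $2^{-\sqrt\lambda}$.*

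*Proof.* Given $x$, each piece of $x'$ independently contains a vertex linked to a vertex of $x$ with probability $O(\lambda^{-2})$. The probability that at least $\sqrt\lambda$ pieces do so is at most $O(1/\lambda)^{\sqrt\lambda}\le2^{-\sqrt\lambda}$. Suppose fewer do, and that both $x$ and $x'$ are spread.

The norm $\|x+x'\|_W$ is the least cost of matching the $2h\lambda$ positive units to the negative units. Consider a positive unit in layer $t$ matched to a negative unit in layer $t'$.

If $t'<t$, their distance is at least $1\ge2+t'-t$. This covers two units of the same piece.

If $t'\ge t$ and they are not linked, no path of length $t'-t$ joins them. By parity, their distance is again at least $2+t'-t$.

Any other pair has a unit in one of the fewer than $\sqrt\lambda$ exceptional pieces of $x'$. There are at most $2\sqrt\lambda$ such pairs, and each falls short of $2+t'-t$ by at most $h+1$.

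Every layer has equally many positive and negative units, so the differences $t'-t$ sum to zero. Summing over the matching gives the bound. ∎

### 7.3 Completing the Proof

Choose $c$ so that $U^c\le s$. After rescaling, the additive allowance in Theorem 2 contributes $o(\lambda)$ to $nW_1$.

Suppose an algorithm meets either guarantee. Fix its coins so that its success probability, averaged over the two types, is at least $2/3$. Its state after the first half has the form $\Pi(y\pm x+z)$, and the second half depends only on $y$. By Lemma 7, the laws $P_+,P_-$ of its final state have total variation distance $o(1)$.

Call a run *good* if it succeeds, no coordinate wraps, and $x$ is spread. Let $a_\pm(\tau)$ be the probability that a run of type $\pm$ is good and ends in state $\tau$. Then
$$\sum_\tau\min(a_+,a_-)\ge\sum_\tau(a_++a_-)-\sum_\tau\max(P_+,P_-)\ge\frac13-o(1).$$
Hence some state has $a_+(\tau),a_-(\tau)\ge2^{-s-2}$.

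Two independent runs, one of each type, are both good and end in this state with probability at least $2^{-2s-4}>2^{-\sqrt\lambda}$. By Lemma 8, there are two good runs with the same output whose empirical measures satisfy
$$nW_1(\mu,\mu')\ge4h\lambda-o(\lambda).\tag{8}$$

Under guarantee 1, the triangle inequality and (7) bound the left side by $(4-2\eta)(h+1)\lambda+o(\lambda)$.

Under guarantee 2, the common output is $G_+$ or $G_-$. Apply (7) to the run of that type, and the guarantee to the other run. This gives the bound $(4-\eta)(h+1)\lambda+o(\lambda)$.

Both bounds contradict (8), because $(4-\eta)(h+1)\le4h-4$. ∎

## 8. Conclusion

With $\tilde O(k)$ bits of streaming memory, one private release can compete with any fixed family of $2^k$ generators. Over general metric spaces, the best factors achievable with polylogarithmic overhead are 2 for unrestricted outputs and 3 for outputs in the family, up to arbitrarily small slack.

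Our lower bound does not determine the best factors on a cube of fixed dimension. It also remains to identify structured families, such as mixtures, for which the release can be computed efficiently.

## A. Proof of Lemma 2

Let $\psi(t)=\max\{0,\min\{2|t|-1,\,2-|t|\}\}$. This function is 2-Lipschitz, and it is at most each of $1$, $|t|$ and $2(|t|-\frac12)_+$.

For $0<t\le1$, choose $i_0\ge0$ with $q=2^{i_0}t\in(\frac12,1]$. Only two terms of the following sum can be nonzero, and
$$\sum_{i\ge0}2^{-i}\psi(2^it)=2^{-i_0}\Big(2q-1+\frac{2-2q}2\Big)=t.$$
Truncating the sum to $i<K$ gives
$$\big|2\,\mathbb E\psi(w_jt)-|t|\big|\le2^{1-K}\qquad(|t|\le1).\tag{9}$$

Define $F(t\sigma_j)=\psi(t)\Lambda(\mathrm{sign}(t)e_j)$, where $e_j$ is the $j$-th basis vector. Also set $F(y)=0$ when $\|y\|_\infty\le\frac12$. These definitions agree where they overlap.

Distinct vectors $\sigma_j,\sigma_{j'}$ agree in one coordinate and disagree in another, so $\|t\sigma_j-t'\sigma_{j'}\|_\infty=|t|+|t'|$. The same identity holds when $j=j'$ and $tt'\le0$. With the bounds on $\psi$, this shows that $F$ is 2-Lipschitz on its domain. Extend it to $\mathbb R^\ell$ with the same constant by McShane's theorem, and clip it to $[-1,1]$.

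For real numbers $t_j$, put $s=\sum_j|t_j|$ and $s'=s-\max_j|t_j|$. We claim that
$$\Big|F\Big(\sum_jt_j\sigma_j\Big)-\sum_jF(t_j\sigma_j)\Big|\le6\sum_{j\ne j'}|t_j||t_{j'}|,$$
where the last sum is over ordered pairs.

If $s\le\frac12$, the left side is zero. Otherwise, comparing both expressions with the term of largest $|t_j|$ bounds it by $2s'+s'\le6ss'$. The claim follows because $ss'\le\sum_j|t_j|(s-|t_j|)$.

Take $t_j=w_jx_j$ with $\|x\|_1\le1$. Pairwise independence and (9) give
$$|2\,\mathbb EF(Sx)-\Lambda(x)|\le3K^2\|x\|_1^2+m2^{1-K}.$$

Finally, set $F_{\Lambda,R}(y)=2LF(y/(LR))$. It has the stated range and Lipschitz constant. Taking $x=v/(LR)$ bounds its bias by $3K^2/L+Lm2^{1-K}\le\alpha$. ∎

## B. Proof of Lemma 3

*Part 1.* Replace $u$ by $u'$ in one sketch at a time. Fix an option and the contents and seeds of all other sketches. Let $g(S)$ and $g'(S)$ be the probabilities of that option when the remaining sketch is $S$ and holds $Su$ or $Su'$, respectively.

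Changing every test value by at most $\delta$ changes the logarithm of a selection probability by at most $B\delta/(4L)$. One sketch affects each value by at most $4L/B$. Hence $g(S)\le e\,\mathbb Eg$ for every $S$.

The Lipschitz bound in Lemma 2 also gives $g'(S)\le e^{d(S)}g(S)$, where
$$d(S)=\min\left\{1,\frac{\|S(u-u')\|_\infty}{LR_0}\right\}.$$
Using $e^d\le1+2d$ on $[0,1]$, and then (2),
$$\mathbb Eg'\le(1+2e\,\mathbb Ed)\,\mathbb Eg\le\Big(1+\frac{eK\Delta}{LR_0}\Big)\mathbb Eg\le e^{\Delta/R_0}\,\mathbb Eg.$$
Average over the other sketches and multiply over the $B$ replacements.

*Part 2.* By Hoeffding's inequality, a test value differs from its mean by more than $\alpha$ with probability at most $2\exp(-B\alpha^2/(8L^2))$. Given the scores, the probability of selecting an option more than $\alpha$ below the best is at most $N\exp(-B\alpha/(8L))$. A union bound and Lemma 2 finish the proof. ∎

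## C. Proof of Lemma 7

Replace each random edge in $x$ by two independent uniform vertices of the same layers. The resulting vector has the same law as its negative.

We show that one replacement changes the law of $(y,\Pi(y+x+z))$ by $O(\lambda^{-6/5})$ in total variation. Summing over the $O(\lambda)$ replacements then proves the lemma. The argument for $-x$ follows by applying the same bound to $\Pi(-\,\cdot)$, since $y$ and $z$ are symmetric in $\mathbb Z_H^V$.

All other pieces can be absorbed into the uniform mask. It therefore suffices to compare the laws of
$$\big(y,r,\Pi(y+z+\delta_b-\delta_a)\big)$$
when $(a,b)$ is a random edge and when it is an independent pair.

For fixed $r$, define the Euclidean unit vector
$$g(y)=\Big(\sqrt{\Pr_z[\Pi(y+z)=\pi]}\Big)_{\pi\in\{0,1\}^s}.$$
Decompose $g_{ab}=g(y+\delta_b-\delta_a)$ with respect to independent uniform $a,b$:
$$g_{ab}=\bar g+u_a+v_b+w_{ab},$$
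where $\bar g=\mathbb E_{a,b}g_{ab}$, $u_a=\mathbb E_bg_{ab}-\bar g$ and $v_b=\mathbb E_ag_{ab}-\bar g$. In mean square, $\bar g$ is the best constant approximation to $g_{ab}$. Likewise, $\bar g+u_a+v_b$ is the best approximation by a function of $a$ plus a function of $b$.

**Step 1: independent pairs.** We show that, averaging also over $y$ and $r$,
$$\mathbb E\big(\|u_a\|^2+\|v_b\|^2\big)=O(s/r_0),\qquad\mathbb E_{\rm pair}\|w_{ab}\|^2=O(s^2/r_0^2).\tag{10}$$

Let $Z_1,Z_2,\dots$ be independent signed points distributed as the terms of $z$. Put $\Pi_j=\Pi(y+Z_1+\dots+Z_j)$. Let $E_j\in[0,s]$ be the conditional entropy of $\Pi_j$ given $y$, in nats, and put $d_j=E_{j+1}-E_j$. A translate of $y$ is uniform, so
$$I(Z_1;\Pi_{j+1}\mid y)=d_j,\qquad I(Z_1;Z_2\mid\Pi_{j+2},y)=d_j-d_{j+1}.$$
Thus $d_j$ is nonnegative and nonincreasing, and $d_{r_0}\le s/r_0$. Telescoping over $r$ gives
$$\mathbb E_r\,I(Z_1;Z_2\mid\Pi_{r+2},y)\le s/r_0^2.\tag{11}$$

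Fix $y$ and $r$, and let $P_\pi=\Pr[\Pi_{r+2}=\pi\mid y]$. For $P_\pi>0$, let $\varphi_\pi(z_1,z_2)$ be the conditional density of $(Z_1,Z_2)$ given this message, relative to its prior law. Let $\varphi_\pi(z_1)$ be the marginal density, and set $\theta_\pi(z_1)=\sqrt{\varphi_\pi(z_1)}-1$. By Bayes' rule,
$$g(y+z_1+z_2)_\pi=\sqrt{P_\pi\,\varphi_\pi(z_1,z_2)}.$$

We use the inequality $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$ twice. Expectations over $Z_1,Z_2$ below are under the prior.

First, the conditional law of $(Z_1,\dots,Z_{r+2})$ has divergence $\ln(1/P_\pi)$ from its product prior. Superadditivity and exchangeability give
$$\mathbb E\,\theta_\pi(Z_1)^2\le\ln(1/P_\pi)/r_0.$$

Second, write
$$\sqrt{\varphi_\pi(Z_1,Z_2)}=1+\theta_\pi(Z_1)+\theta_\pi(Z_2)+\theta_\pi(Z_1)\theta_\pi(Z_2)+\mathrm{rem}_\pi.$$
The mean square of $\mathrm{rem}_\pi$ is at most the mutual information between $Z_1$ and $Z_2$ given this $y$ and $\pi$. By (11), its average over $y$, $r$ and $\pi\sim P$ is at most $s/r_0^2$.

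There are at most $2^s$ messages, so $\sum_\pi P_\pi\ln^2(1/P_\pi)=O(s^2)$. The product term therefore has average square $O(s^2/r_0^2)$, and each linear term has average square $O(s/r_0)$.

It follows that $g(y+Z_1+Z_2)$ is within mean squared distance $O(s/r_0)$ of a constant, and within $O(s^2/r_0^2)$ of an additive function of $(Z_1,Z_2)$.

Now condition on $Z_1$ being negative in the layer of $a$ and $Z_2$ being positive in the layer of $b$. This event has probability $1/(4h^2)$, so both bounds grow by at most a constant factor. The best-approximation properties give (10).

**Step 2: edges.** Expand $g=\sum_\chi\hat g(\chi)\chi$ in the characters of $\mathbb Z_H^V$, so that $\sum_\chi\|\hat g(\chi)\|^2=1$. Then
$$w_{ab}=\sum_\chi\hat g(\chi)\chi(y)\,p_\chi(a)q_\chi(b),$$
where $p_\chi(a)$ and $q_\chi(b)$ are $\chi(-\delta_a)$ and $\chi(\delta_b)$ minus their means. These functions have modulus at most 2 and second moment at most 1.

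Apply (6) to $(p_\chi,q_\chi)$ and to $(|p_\chi|^2,|q_\chi|^2)$. Parseval's identity gives
$$\mathbb E_y\|\mathbb E_{\rm edge}w_{ab}\|^2\le\kappa^2,\qquad\mathbb E_y\mathbb E_{\rm edge}\|w_{ab}\|^2\le\mathbb E_y\mathbb E_{\rm pair}\|w_{ab}\|^2+16\kappa.\tag{12}$$

**Step 3: total variation.** With products taken coordinatewise, the distance to be bounded is
$$\tfrac12\,\mathbb E_{y,r}\big\|\mathbb E_{\rm edge}\,g_{ab}^2-\mathbb E_{\rm pair}\,g_{ab}^2\big\|_1.$$
Expand
$$g_{ab}^2=(\bar g+u_a+v_b)^2+2\bar g\,w_{ab}+2(u_a+v_b)w_{ab}+w_{ab}^2.$$

Both laws of $(a,b)$ have uniform marginals. The first term therefore contributes only $2\,\mathbb E_{\rm edge}u_av_b$. Its $\ell_1$ norm is at most $2\kappa$, by (6) and Cauchy–Schwarz.

The second term has mean zero for independent pairs. For edges it contributes at most $2\kappa$, by (12).

Under either law, (10), (12) and Cauchy–Schwarz bound the last two terms by
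$$O\Big(\sqrt{s/r_0}\,\sqrt{s^2/r_0^2+\kappa}+s^2/r_0^2+\kappa\Big).$$
Since $s/r_0=\lambda^{-4/5}$ and $\kappa=\lambda^{-2}$, the total is $O(\lambda^{-6/5})$. ∎

## D. Proof of Proposition 1

*Part 1.* Let $P$ attain $\Gamma_k$, and choose $j=\lfloor|P|/2\rfloor$ disjoint pairs in $P$. Then $|P|/3\le j\le k$. Let $g=\lceil1/\varepsilon\rceil$, so that $jg\le n$.

For $\theta\in\{0,1\}^j$, form a stream with $g$ copies of the point that $\theta_i$ selects from pair $i$, padded with a fixed point. Let $\mathcal G$ consist of the resulting empirical measures $\mu_\theta$. Writing $d_H$ for Hamming distance,
$$W_1(\mu_\theta,\mu_{\theta'})\ge\mathrm{sep}(P)\,g\,d_H(\theta,\theta')/n.$$

Draw $\theta$ uniformly, and let $\mu_{\hat\theta}$ be the member nearest to the output $Q$. Changing one bit changes $g$ records, and hence changes output probabilities by a factor at most $e^2$. Each bit of $\hat\theta$ is therefore wrong with probability at least $1/(1+e^2)$.

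Since $W_1(\mu_\theta,Q)\ge\frac12W_1(\mu_\theta,\mu_{\hat\theta})$, the expected error is at least $\Gamma_k/(6(1+e^2)\varepsilon n)$.

*Part 2.* Use the same construction with $j=\lfloor(k+1)/2\rfloor$ and $g=\lfloor n/j\rfloor$. Distinct members are at distance at least $1/(2k)$, so error below $1/(4k)$ identifies $\theta$. For some fixing of its coins, the algorithm succeeds on two thirds of the values of $\theta$. It must then have at least $\frac23\,2^j$ final states. ∎
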